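\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\envy}{\mathit{envy}}
\newcommand{\Envy}{\mathsf{Envy}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Graphical House Allocation with Polylogarithmically Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graphical house allocation, $n$ houses are given to $n$ agents who sit on the vertices of a graph and can envy only their neighbors. The minimum total envy is NP-hard to approximate within $n^{2-\eps}$, even for identical valuations. We study the problem under \emph{resource augmentation}: the algorithm may use several copies of each house, and is compared with the best allocation that uses each house once.

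Suppose that the agents agree on a ranking of the houses, with otherwise arbitrary values. For every graph, we give a randomized quasi-polynomial-time algorithm that uses polylogarithmically many copies and whose \emph{maximum} envy is at most the optimum. For total envy, and for the $L_p$ norm with any fixed integer $p$, it comes within a factor $1+o(1)$ of the optimum. With $O(n^\eps)$ copies, the running time is polynomial. Conversely, unless NP has subexponential-time algorithms, no deterministic quasi-polynomial-time algorithm with $\log^{2-\eps}n$ copies approximates the maximum envy within a polylogarithmic factor, even for identical valuations.

Our main tool is a rounding theorem for directed $s$--$t$ cuts under many budget constraints. It also gives a polylogarithmic approximation, in randomized quasi-polynomial time, for the min-max $s$--$t$ cut problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

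House allocation asks how to match $n$ agents with $n$ houses, and is a basic model for distributing indivisible goods \citep{ss}. Envy can rarely be avoided in this model, so one tries to keep it small. \citet{gha} placed the agents on a social network, counted envy only between neighbors, and studied the total envy under identical valuations. They closed by asking about the maximum envy on an edge, about other norms of envy, and about non-identical valuations.

Later work showed that general networks are very hard. For total envy on connected graphs with identical valuations, every allocation is an $O(n^2)$-approximation, and a ratio of $n^{2-\eps}$ is NP-hard to achieve \citep{tight}. The hard instances rest on exact packing: tightly knit groups of agents must fit into clusters of similar houses with no room to spare.

This leaves open how much of the difficulty comes from the network, and how much from the scarcity of houses. We separate the two by giving the algorithm $c$ copies of each house, as if each house were a building with $c$ identical units. The benchmark remains the best ordinary allocation. With $c=1$ this is the original problem, and with $c=n$ it is trivial. How many copies does an efficient algorithm need?

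\subsection{Overview and Our Contributions}

We allow any graph, and any valuations that \emph{share a ranking}, meaning that one ordering of the houses makes all of them nondecreasing. A \emph{$c$-allocation} uses each house at most $c$ times. We write $\Envy_p$ for the $L_p$ norm of the envy along the edges, and $\OPT_p$ for its minimum over ordinary allocations.

\begin{theorem}\label{thm:main}
Fix $p\in\{1,2,\ldots\}\cup\{\infty\}$. There is a randomized algorithm that, given any graph $G$ and valuations that share a ranking, returns with high probability a $c$-allocation $\pi$ with
\[
\Envy_p(\pi,G)\le\begin{cases}\OPT_\infty&\text{if }p=\infty,\\(1+o(1))\,\OPT_p&\text{if }p<\infty.\end{cases}
\]
One may take either
\begin{enumerate}[(a)]
\item $c=O(\log^{21}n)$, with running time $n^{O(\log n/\log\log n)}$; or
\item $c=O(n^\eps)$, with running time $n^{O(1/\eps)}$, for any fixed $\eps\in(0,1)$.
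\end{enumerate}
\end{theorem}

Section~\ref{sec:prelims} defines the model and rewrites it as a cut problem with one budget for each house.

Section~\ref{sec:hard} shows that polylogarithmically many copies are needed. Under a standard assumption, a deterministic quasi-polynomial-time algorithm with $\log^2n/(\log\log n)^7$ copies cannot approximate the maximum envy even within $n^{1/(\log\log n)^2}$.

Section~\ref{sec:round} contains the rounding theorem for cuts, which is our main technical result. Rounding a fractional cut at one random threshold meets every budget in expectation, but can exceed some budget by a polynomial factor. We replace the threshold by a narrow window. Inside the window, we assemble the cut from many conditioned fractional cuts, using only unions and intersections. Each piece obeys every budget on its own, and the pieces are rounded recursively and independently.

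Section~\ref{sec:envy} deduces Theorem~\ref{thm:main} and two further consequences, and Section~\ref{sec:end} lists open questions. Proofs that are only sketched in the body appear in full in the appendices.

\subsection{Related Work}

\citet{beynier} study house allocations with no envy between neighbors. \citet{tight} give nearly tight approximation ratios for total envy on several graph classes, with identical valuations and no copies. \citet{inamdar} and \citet{dhar} study exact and parameterized algorithms for non-identical preferences.

For identical, evenly spaced values, the minimum possible maximum envy is the \emph{bandwidth} of the graph, for which \citet{feige} gave a polylogarithmic approximation. His algorithm orders the vertices without reference to the values, which does not suffice when their spacing is uneven. Minimizing total edge length while violating capacities has been studied for uniform metrics \citep{naor,mm} and in capacitated metric labeling \citep{andrews}.

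The closest algorithmic work is that of \citet{bamas}, who add packing constraints to dynamic programs. It follows work on mapping shallow trees into networks \citep{bansal} and on robust paths \citep{li}. When $G$ is a tree, their framework already gives guarantees of the form in Theorem~\ref{thm:main}. From this line of work we take two ideas: imposing every budget after every conditioning, and bounding an exponential moment one level at a time. Those algorithms follow a recursive structure that comes with the problem. A general graph supplies no such structure, and we build one from the fractional solution.

The \emph{min-max $s$--$t$ cut} problem asks for a cut minimizing the largest of $K$ given weight functions. \citet{kz} showed that it is hard to approximate within $\log^{1-\eps}K$. For the special case that measures the cut weight at each vertex of an undirected graph, \citet{cgs} gave an $O(\sqrt n)$-approximation. We know of no earlier subpolynomial ratio in quasi-polynomial time for either problem. Our lower bound starts from the hardness of shortest paths with vector costs, due to \citet{cmm}.

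\section{Preliminaries}\label{sec:prelims}

The agents $[n]=\{1,\ldots,n\}$, where $n\ge2$, are the vertices of an undirected graph $G$. The houses are $H=\{h_1,\ldots,h_n\}$, and agent $i$ has a valuation $v_i:H\to\mathbb{Q}_{\ge0}$. We assume that the valuations share a ranking, and number the houses so that
\[
v_i(h_1)\le v_i(h_2)\le\cdots\le v_i(h_n)\qquad\text{for every }i.
\]
Different agents may have different ties and different gaps. Identical valuations are a special case.

\begin{definition}
A \emph{$c$-allocation} is a map $\pi:[n]\to H$ that sends at most $c$ agents to each house. An \emph{allocation} is a $1$-allocation.
\end{definition}

The envy of $i$ towards $j$ is $\envy_i(\pi,j)=\max\{v_i(\pi(j))-v_i(\pi(i)),0\}$. Let $\Envy_p(\pi,G)$ be the $L_p$ norm of these numbers over all ordered pairs of neighbors. Thus $p=1$ gives the total envy and $p=\infty$ gives the maximum envy. Let $\OPT_p$ be the minimum of $\Envy_p$ over allocations.

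Logarithms are to base two. Running times omit a factor polynomial in the bit length of the input, and continuous random variables are understood to be sampled to sufficiently many bits.

\subsection{Connection to Cut Problems}

Let $X$ be a finite set of \emph{points}, including two terminals $s$ and $t$. An \emph{arc} is any ordered pair of points. A set $S\subseteq X$ \emph{cuts} the arc $(u,v)$ if $u\in S$ and $v\notin S$. A \emph{weight function} $w$ assigns a nonnegative number to each arc, and $w(S)$ denotes the total weight of the arcs cut by $S$.

\begin{definition}
An instance of \textsc{Budgeted Cut} consists of $X,s,t$, a set of \emph{hard} arcs, and weight functions $w_0,w_1,\ldots,w_K$. A set $S$ is \emph{admissible} if $s\in S$, $t\notin S$, and $S$ cuts no hard arc. It is \emph{feasible} if moreover $w_k(S)\le1$ for every $k\in[K]$. Its \emph{cost} is $w_0(S)$.
\end{definition}

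The next lemma is the standard representation of convex labeling costs by cuts \citep{ishikawa}. It is the only place where we use the shared ranking.

\begin{lemma}\label{lem:encode}
There is a set of at most $n^2$ points, with hard arcs, whose admissible sets $S$ correspond bijectively to the maps $\pi:[n]\to H$, and for which the following hold.
\begin{enumerate}[(a)]
\item For each house, the number of agents receiving it is $w(S)$ for a weight function $w$.
\item For each $i,j$ and each positive integer $p$, we have $\envy_i(\pi,j)^p=w(S)$ for a weight function $w$.
\item For each $i,j$ and $\Delta\ge0$, the condition $\envy_i(\pi,j)\le\Delta$ can be imposed by adding hard arcs.
\end{enumerate}
For fixed $p$, all of these objects can be computed in polynomial time.
\end{lemma}

\begin{proof}
Take points $x_{i,k}$ for $i\in[n]$ and $k\in[n+1]$, where $x_{i,1}=s$ and $x_{i,n+1}=t$. Make every arc $(x_{i,k+1},x_{i,k})$ hard. For each $i$, an admissible set cuts exactly one arc $(x_{i,k},x_{i,k+1})$, and we put $\pi(i)=h_k$. This gives the bijection and (a).

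Fix $i,j$, and suppose that $\pi(i)=h_a$ and $\pi(j)=h_b$. The arc $e_{k,l}=(x_{j,l},x_{i,k+1})$ is cut exactly when $a\le k$ and $l\le b$. For (c), make $e_{k,l}$ hard whenever $v_i(h_l)-v_i(h_k)>\Delta$.

For (b), let $f(k,l)=\max\{v_i(h_l)-v_i(h_k),0\}^p$. For $k<n$ and $l>1$, give $e_{k,l}$ the weight
\[
f(k,l)-f(k+1,l)-f(k,l-1)+f(k+1,l-1).
\]
This is nonnegative because $v_i$ is nondecreasing and $z\mapsto\max\{z,0\}^p$ is convex. The weights of the cut arcs telescope to $f(a,b)-f(n,b)-f(a,1)+f(n,1)=f(a,b)$.
\end{proof}

\section{Hardness and Lower Bounds}\label{sec:hard}

In this section, we show that the connection also runs in the other direction. Even with identical valuations, minimizing the maximum envy with few copies requires solving a cut problem with many budgets.

\begin{definition}
In \textsc{Colored Cut}, we are given an undirected multigraph $\Gamma$ with terminals $s,t$ and a color on each edge. The \emph{load} of an $s$--$t$ cut is the largest number of its edges that have the same color. The goal is to minimize the load.
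\end{definition}

\begin{theorem}[{\citealp[Theorem 1.4 and its proof]{cmm}}]\label{thm:cmm}
Assume that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Consider inputs of size $m$ consisting of a two-terminal series-parallel graph with a $0/1$ cost vector on each edge. No deterministic quasi-polynomial-time algorithm minimizes the $L_\infty$ norm of the cost of an $s$--$t$ path within a factor $o(\log^2m/(\log\log m)^4)$.
\end{theorem}

The same bound holds for \textsc{Colored Cut}. Indeed, exchanging series and parallel composition turns $s$--$t$ paths into minimal $s$--$t$ cuts. Each edge can then be replaced by parallel edges, one of color $k$ for each coordinate $k$ in which its cost is $1$.

\begin{theorem}\label{thm:reduce}
Let $\Gamma$ be a \textsc{Colored Cut} instance with $m$ vertices and edges in total, and let $q\le m$, $c$, and $\alpha$ be positive integers. One can construct, in time polynomial in $n$, a house allocation instance with identical valuations and $m\le n\le(m\alpha)^{O(\log 2c)}$ agents such that:
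\begin{enumerate}[(a)]
\item if $\Gamma$ has a cut of load at most $q$, then $\OPT_\infty\le1$;
\item every $c$-allocation with maximum envy at most $\alpha$ yields, in time polynomial in $n$, a cut of load at most $2cq$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Using stars of different sizes, we build groups of agents that fit only into designated clusters of houses, even with $c$ copies. A vertex of $\Gamma$ becomes a group that must sit at one of the two ends of the range of values. An edge becomes a chain of groups. If a chain runs from one end to the other, its middle group is forced into one of $q$ central clusters reserved for its color. See Appendix~\ref{app:hard}.
\end{proof}

\begin{corollary}\label{cor:hard}
Assume that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Even for identical valuations, no deterministic quasi-polynomial-time algorithm finds, for all large $n$, a $c$-allocation $\pi$ with
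\[
c\le\frac{\log^2n}{(\log\log n)^7}\qquad\text{and}\qquad\Envy_\infty(\pi,G)\le n^{1/(\log\log n)^2}\,\OPT_\infty.
\]
\end{corollary}

\begin{proof}
Cuts of load zero are easy to detect. Otherwise, apply Theorem~\ref{thm:reduce} for each $q\in[m]$, with $\alpha=m$ and $c=\lceil\log^2m/(\log\log m)^{4.5}\rceil$. Then $\log n=O(\log m\log\log m)$. So for large $m$, the supposed algorithm uses at most $c$ copies and has ratio at most $\alpha$. When $q$ is the optimal load, we obtain a $2c$-approximate cut in time quasi-polynomial in $m$. This contradicts Theorem~\ref{thm:cmm}.
\end{proof}

\section{Rounding Cuts with Many Budgets}\label{sec:round}

In this section, we prove the following result.

\begin{theorem}\label{thm:cut}
Consider an instance of \textsc{Budgeted Cut} that has a feasible set, and let $S^*$ be one of minimum cost. Let $N\ge\max\{|X|,K\}$ be an integer, let $\ell=\lceil\log N\rceil$, and let $\beta$ be an integer with $144\ell^5\le2^\beta\le N$. A randomized algorithm with running time $N^{O(\ell/\beta)}$ finds, with probability at least $1-1/N$, an admissible set $S$ with
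\[
w_0(S)\le\bigl(1+O(1/\beta)\bigr)\,w_0(S^*)\qquad\text{and}\qquad w_k(S)=O(8^\beta\ell^6)\quad\text{for all }k\in[K].
\]
\end{theorem}

The hypotheses force $30\le\beta\le\ell$. Throughout the section, put
\[
\rho=2^{-\beta},\qquad D=\left\lceil\frac{4\ell}{\beta-2}\right\rceil,\qquad\kappa=\frac{(1+1/\ell)^2}{1-2/\ell}.
\]
Thus $D\le\ell$, $(4\rho)^D\le N^{-4}$, $\kappa=1+O(1/\ell)$, and $\kappa(1+1/\ell)\le2$.

\subsection{The Linear Program}

We use a relaxation in the style of \citet{sa}. There is a variable $y_C$ for every set $C$ of at most $D+1$ arcs, meant to indicate that all arcs of $C$ are cut. Write $C+e$ for $C\cup\{e\}$. We minimize $\sum_ew_0(e)\,y_{\{e\}}$ subject to $y_\emptyset=1$ and, for every $C$ with $|C|\le D$,
\begin{align}
0\le y_{C+e}&\le y_C&&\text{for every arc }e,\label{lp:mono}\\
y_{C+(u,t)}-y_{C+(v,t)}&\le y_{C+(u,v)}&&\text{for all }u,v\in X,\label{lp:diff}\\
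y_{C+(a,t)}=y_C,\quad y_{C+(b,t)}&=0&&\text{for every }(a,b)\in C+(s,t),\label{lp:ends}\\
y_{C+e}&=0&&\text{for every hard arc }e,\label{lp:hard}\\
\textstyle\sum_ew_k(e)\,y_{C+e}&\le y_C&&\text{for every }k\in[K].\label{lp:budget}
\end{align}
The indicators of $S^*$ satisfy these constraints, so the optimum is at most $w_0(S^*)$. The program has size $N^{O(D)}$. Fix an optimal solution. For $|C|\le D$ and $y_C>0$, define
\[
d_C(e)=y_{C+e}/y_C\qquad\text{and}\qquad\mu_C(x)=d_C(x,t).
\]
These play the roles of the probability that $e$ is cut and the probability that $x\in S$, given that all of $C$ is cut. Constraints \eqref{lp:diff} and \eqref{lp:mono} give
\begin{equation}\label{eq:two}
\mu_C(u)-\mu_C(v)\le d_C(u,v)\qquad\text{and}\qquad d_{C+f}(e)\le\frac{d_C(e)}{d_C(f)},
\end{equation}
where the second inequality holds whenever $|C|<D$ and $d_C(f)>0$.

\subsection{The Algorithm}

We need a way to break near-ties. Call an index $i$ an \emph{$\eta$-leader} of a vector $z$ if $z_i\ge\max_jz_j-\eta$. The next lemma is the exponential-shift argument of \citet{mpx} and \citet{mpvx}.

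\begin{lemma}\label{lem:shift}
Let $\eta>0$ and $1\le|I|\le N$. Given at most $N^2$ vectors in $\mathbb{R}^I$, one can sample $\xi\in[0,8\ell^2\eta]^I$ in expected polynomial time so that the following holds. For each given vector $z$, the number of $\eta$-leaders of $z+\xi$ is always at most $\ell$, and its expectation is at most $1+1/\ell$.
\end{lemma}

\begin{proof}[Proof Sketch]
Use independent exponential shifts of mean $4\ell\eta$. By memorylessness, the number of leaders has a geometric tail. Resample if a shift or a count is too large. See Appendix~\ref{app:round}.
\end{proof}

The algorithm builds a random tree of depth $D$, whose nodes we call \emph{gates}. A gate $g$ has a \emph{condition} $C$ with $y_C>0$, a \emph{width} $r\ge\rho$, and a \emph{threshold} $\theta\in[0,1-r]$. We write $d_g$ for $d_C$, and put
\[
A_g=\{x:\mu_C(x)\ge\theta+r\},\qquad B_g=\{x:\mu_C(x)\le\theta\}.
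\]
By \eqref{lp:ends}, we have $s\in A_g$ and $t\in B_g$. Each gate outputs a set $S_g$ that separates $A_g$ from $B_g$.

The root has condition $\emptyset$ and width $r=2^{-\beta_0}$, where $\beta_0$ is uniform in $\{\lceil\beta/2\rceil,\ldots,\beta\}$. Its threshold is uniform in $[0,1-r]$. We denote its output by $S$.

A gate at depth $D$ is a leaf and outputs $A_g$. Consider any other gate $g$, with condition $C$ and width $r$. For $a\in A_g$ and $b\in B_g$, we have $d_C(a,b)\ge r$ by \eqref{eq:two}. Hence $\mu_{ab}:=\mu_{C+(a,b)}$ is defined. The gate proceeds as follows, using fresh independent randomness in each step.
\begin{enumerate}
\item Sample $\xi\in[0,144\ell^4\rho]^{A_g}$ by Lemma~\ref{lem:shift}, with $\eta=18\ell^2\rho$ and the vectors
\[
z^u=\Bigl(\min_{b\in B_g}\mu_{ab}(u)\Bigr)_{a\in A_g}\qquad(u\in X).
\]
\item Sample $\zeta\in[0,16\ell^2\rho]^{B_g}$ by Lemma~\ref{lem:shift}, with $\eta=2\rho$ and the vectors
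\[
z^{u,a}=\bigl(-\mu_{ab}(u)\bigr)_{b\in B_g}\qquad(u\in X,\ a\in A_g).
\]
\item Sample $\tau$ uniformly from $[1/\ell,\,1-1/\ell]$.
\item For each $a\in A_g$ and $b\in B_g$, create a child with condition $C+(a,b)$, width $\rho$, and threshold $\tau-\xi_a+\zeta_b$. Compute its output $S_{ab}$ recursively, independently of the other children.
\item Output $S_g=\bigcup_{a\in A_g}\bigcap_{b\in B_g}S_{ab}$.
\end{enumerate}
Since $144\ell^5\rho\le1$, the new thresholds lie in $[0,1-\rho]$. The tree has $N^{O(D)}$ gates.

\begin{lemma}\label{lem:valid}
Every gate satisfies $A_g\subseteq S_g\subseteq X\setminus B_g$, and $S_g$ is admissible.
\end{lemma}

\begin{proof}
We use induction from the leaves. A hard arc $(u,v)$ has $\mu_C(u)\le\mu_C(v)$ by \eqref{lp:hard} and \eqref{eq:two}, so the claim holds at a leaf. Sets that cut no hard arc are closed under unions and intersections. At an internal gate, \eqref{lp:ends} gives $\mu_{ab}(a)=1$ and $\mu_{ab}(b)=0$, so by induction $a\in S_{ab}$ and $b\notin S_{ab}$. Thus each $a\in A_g$ lies in its own intersection in Step~5, and each $b\in B_g$ lies in none of the intersections.
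\end{proof}

\subsection{Witnesses for Cut Arcs}

Passing to a child can multiply $d_g(e)$ by $1/\rho$. The next lemma offsets this almost exactly: for an arc with very small $d_g(e)$, the expected number of children that matter is about $\rho$. Moreover, these children are known before any of them is evaluated.

\begin{lemma}\label{lem:witness}
Let $g$ be an internal gate of width $r$, let $e$ be an arc, and let $\sigma\ge d_g(e)/r$.
\begin{enumerate}[(a)]
\item Every child $g'$ has $d_{g'}(e)\le d_g(e)/r$.
\item The probability that $S_g$ cuts $e$ is at most $\kappa(\rho+\sigma)$.
\item Suppose that $\sigma\le\rho$. Then there is a set $W_g(e)$ of children, determined by $\xi,\zeta,\tau$, with
\[
|W_g(e)|\le\ell^2\qquad\text{and}\qquad\E|W_g(e)|\le\kappa(\rho+\sigma),
\]
such that if $S_g$ cuts $e$, then so does the output of some member of $W_g(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
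Part (a) follows from \eqref{eq:two}. Let $e=(u,v)$, and define
\[
f_{ab}(x)=\mu_{ab}(x)+\xi_a-\zeta_b,\qquad f_a=\min_bf_{ab}(u),\qquad\gamma=\max_af_a.
\]
Applying Lemma~\ref{lem:valid} to the children, we get
\[
x\in S_{ab}\implies f_{ab}(x)>\tau,\qquad\qquad x\notin S_{ab}\implies f_{ab}(x)<\tau+\rho.
\]
Also $f_{ab}(u)\le f_{ab}(v)+\sigma$, by (a) and \eqref{eq:two}.

Suppose that $S_g$ cuts $e$. Since $u\in S_g$, there is an $a^*$ with $u\in S_{a^*b}$ for every $b$. Hence $f_{a^*}>\tau$. Since $v\notin S_g$, every $a$ has some $b$ with $v\notin S_{ab}$, and for this $b$ we have $f_{ab}(u)<\tau+\rho+\sigma$. Therefore
\begin{equation}\label{eq:window}
\gamma-\rho-\sigma<\tau<\gamma.
\end{equation}
The number $\gamma$ depends only on $\xi$ and $\zeta$. Given them, \eqref{eq:window} has probability at most $(\rho+\sigma)/(1-2/\ell)$. This proves (b).

Now assume also that $\sigma\le\rho$, and choose $b^*$ with $v\notin S_{a^*b^*}$. Then $S_{a^*b^*}$ cuts $e$, and the inequalities above give
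\[
f_{a^*}>\gamma-2\rho\qquad\text{and}\qquad f_{a^*b^*}(u)<f_{a^*}+2\rho.
\]
Every $a$ satisfies $z^u_a+\xi_a-16\ell^2\rho\le f_a\le z^u_a+\xi_a$. So the first inequality makes $a^*$ an $18\ell^2\rho$-leader of $z^u+\xi$. The second makes $b^*$ a $2\rho$-leader of $z^{u,a^*}+\zeta$.

Accordingly, let $W_g(e)$ be empty if \eqref{eq:window} fails. Otherwise, let it consist of the children $(a,b)$ for which $a$ is an $18\ell^2\rho$-leader of $z^u+\xi$ and $b$ is a $2\rho$-leader of $z^{u,a}+\zeta$. By Lemma~\ref{lem:shift}, there are at most $\ell^2$ such pairs of leaders. As $\xi$ and $\zeta$ are independent, their expected number is at most $(1+1/\ell)^2$. Multiplying by the conditional bound on \eqref{eq:window} proves (c).
\end{proof}

\subsection{Budgets and Cost}

\begin{lemma}\label{lem:load}
With probability at least $1-2N^{-2}$, we have $w_k(S)=O(\ell^6/\rho^3)$ for all $k\in[K]$.
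\end{lemma}

\begin{proof}
Call an arc $e$ \emph{short} at a gate $g$ if $d_g(e)\le\rho^2/\ell$, and \emph{long} otherwise. Declare all arcs \emph{live} at the root. If $e$ is live and short at an internal gate $g$, declare it live at the children in $W_g(e)$, using $\sigma=\rho/\ell$ in Lemma~\ref{lem:witness}. By part (c) of that lemma, every arc cut by $S$ is live at some leaf, or is live and long at some internal gate.

Since $\E|W_g(e)|\le\kappa(1+1/\ell)\rho\le2\rho$, the expected number of pairs consisting of a leaf and an arc live there is at most $N^2(2\rho)^D\le N^{-2}$. So it suffices to bound the weight of the arcs that are live and long.

Fix $k$, and define
\[
\phi_g=\sum_{e\text{ live at }g}w_k(e)\,d_g(e),\qquad\Phi_j=\sum_{g\text{ at depth }j}\phi_g.
\]
Constraint \eqref{lp:budget} gives $\phi_g\le1$ at \emph{every} gate. If no arc is live at a leaf, then
\begin{equation}\label{eq:load}
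w_k(S)\le\frac{\ell}{\rho^2}\sum_{j<D}\Phi_j.
\end{equation}

Condition on the root's parameters and on the choices made by all gates of depth less than $j$. This fixes the gates at depth $j$ and their live arcs. For such a gate $g$, let $Y_g$ be the sum of $\phi_{g'}$ over its children $g'$. The variables $Y_g$ are independent, and their sum is $\Phi_{j+1}$. By Lemma~\ref{lem:witness}(a),
\[
Y_g\le\sum_{e\text{ live and short at }g}w_k(e)\,|W_g(e)|\,\frac{d_g(e)}{\rho}.
\]
Hence $0\le Y_g\le M:=\ell^2/\rho$ and $\E Y_g\le\kappa(1+1/\ell)\phi_g$.

For $0<\lambda\le1/(\ell M)$ and $y\in[0,M]$, we have $\exp(\lambda y)\le1+(1+1/\ell)\lambda y$. With $\kappa'=\kappa(1+1/\ell)^2$, it follows that, under the same conditioning,
\[
\E\exp(\lambda\Phi_{j+1})\le\prod_g(1+\kappa'\lambda\phi_g)\le\exp(\kappa'\lambda\Phi_j).
\]
As $D\le\ell$, we have $(\kappa')^D\le c_0$ for an absolute constant $c_0$. Take $\lambda=1/(c_0\ell M)$. We can then iterate the last inequality up to the root, since the multiplier never exceeds $1/(\ell M)$. Because $\Phi_0\le1$, this gives $\E\exp(\lambda\Phi_j)\le3$ for every $j\le D$.

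By Markov's inequality, $\Phi_j>4\ell/\lambda$ with probability at most $3\exp(-4\ell)\le N^{-4}$. Take a union bound over $j$ and $k$. Since $4\ell/\lambda=O(\ell^4/\rho)$, inequality \eqref{eq:load} finishes the proof.
\end{proof}

For the cost, call an arc $e$ \emph{negligible} if $d_\emptyset(e)\le r\rho^D$, where $r$ is the width of the root.

\begin{lemma}\label{lem:cost}
With probability at least $1-N^{-2}$, the set $S$ cuts no negligible arc. Moreover, for every arc $e$,
\[
\Pr[\,e\text{ is not negligible and }S\text{ cuts }e\,]\le\bigl(1+O(1/\beta)\bigr)\,d_\emptyset(e).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Follow the witnesses of $e$ down the tree until the upper bound on $d_g(e)$ exceeds the width. A substantial loss occurs only at a level where these two numbers are comparable. The random width of the root makes this unlikely. See Appendix~\ref{app:round}.
\end{proof}

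\begin{proof}[Proof of Theorem~\ref{thm:cut}]
By Lemma~\ref{lem:cost}, the expected cost of the non-negligible cut arcs is at most $Z=(1+O(1/\beta))\,w_0(S^*)$. By Markov's inequality, this cost is at most $(1+1/\beta)Z$ with probability at least $1/(\beta+1)$. Together with Lemmas~\ref{lem:valid}, \ref{lem:load}, and~\ref{lem:cost}, this shows that one run meets all requirements with probability at least $1/(\beta+1)-3N^{-2}\ge1/(2\ell)$. Make $N$ independent runs, and return the cheapest output that meets the bound of Lemma~\ref{lem:load}. The total time is $N^{O(D)}=N^{O(\ell/\beta)}$.
\end{proof}

\section{Minimizing Envy}\label{sec:envy}

We now return to houses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Instances of bounded size can be solved by enumeration, so assume that $n$ is large. Use the encoding of Lemma~\ref{lem:encode}, with $w_k(S)$ equal to the number of agents receiving $h_k$. The feasible sets are then exactly the allocations.

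For finite $p$, choose $w_0$ so that $w_0(S)=\Envy_p(\pi,G)^p$, and apply Theorem~\ref{thm:cut} with $N=n^2$.

For $p=\infty$, the optimum is one of the at most $n^3$ nonnegative numbers of the form $v_i(h_l)-v_i(h_k)$. For each such number $\Delta$, add the hard arcs that bound the envy between all neighbors by $\Delta$. If the linear program is feasible, run the algorithm of Theorem~\ref{thm:cut} with $w_0=0$. Return the best $c$-allocation found. The run with $\Delta=\OPT_\infty$ succeeds with high probability, and cuts no hard arc.

For (a), take the least $\beta$ with $2^\beta\ge144\ell^5$. Then $8^\beta\ell^6=O(\log^{21}n)$ and $\ell/\beta=O(\log n/\log\log n)$. For (b), take $\beta=\lfloor\eps\ell/8\rfloor$. Then $8^\beta\ell^6=O(n^{3\eps/4}\log^6n)=O(n^\eps)$ and $\ell/\beta=O(1/\eps)$. In both cases $1/\beta=o(1)$.
\end{proof}

In particular, if some allocation has no envy between neighbors, the algorithm finds a $c$-allocation with none. Additional budgets allow us to protect each agent individually.

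\begin{corollary}
For valuations that share a ranking, and with $c$ and the running time as in Theorem~\ref{thm:main}(a) or (b), a randomized algorithm finds with high probability a $c$-allocation for which
\[
\max_i\sum_{j\text{ adjacent to }i}\envy_i(\pi,j)
\]
is at most $O(c)$ times its minimum over allocations.
\end{corollary}

\begin{proof}
If the minimum is zero, use the case $p=\infty$. Otherwise, scale the values to integers and try powers of two $\Delta$. One of them lies between the minimum and twice the minimum. For each agent $i$, add the budget $\sum_j\envy_i(\pi,j)/\Delta\le1$, with the sum over the neighbors of $i$. This is possible by Lemma~\ref{lem:encode}(b). Now apply Theorem~\ref{thm:cut}.
\end{proof}

Guessing the optimum in the same way gives a result on cuts that involves no augmentation.

\begin{corollary}
Consider min-max $s$--$t$ cut on a directed or undirected graph with at most $N$ vertices and at most $N$ nonnegative weight functions. It has a randomized $O(\log^{21}N)$-approximation in time $N^{O(\log N/\log\log N)}$, and a randomized $O(N^\eps)$-approximation in time $N^{O(1/\eps)}$ for every fixed $\eps\in(0,1)$.
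\end{corollary}

\section{Conclusion and Discussions}\label{sec:end}

When agents share a ranking, polylogarithmically many copies let a randomized quasi-polynomial-time algorithm match the optimal maximum envy on any network, and nearly match the optimal total envy.

Our bounds on the number of copies do not meet. The exponent $21$ was not optimized, and Corollary~\ref{cor:hard} gives only $2-o(1)$. We also do not know whether polylogarithmically many copies suffice for the maximum envy in polynomial time.

Finally, the shared ranking is what makes envy a cut function. It would be interesting to know whether $n^{o(1)}$ copies suffice for arbitrary valuations, or even when the agents follow two different rankings.

\begin{thebibliography}{99}
\small
\bibitem[Andrews et~al.(2011)]{andrews}
M.~Andrews, M.~Hajiaghayi, H.~Karloff, and A.~Moitra. Capacitated Metric Labeling. In \emph{SODA}, 2011.

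\bibitem[Bamas et~al.(2025)]{bamas}
\'E.~Bamas, S.~Li, and L.~Rohwedder. Randomized Rounding over Dynamic Programs. arXiv:2511.03490, 2025.

\bibitem[Bansal et~al.(2011)]{bansal}
N.~Bansal, K.-W. Lee, V.~Nagarajan, and M.~Zafer. Minimum Congestion Mapping in a Cloud. In \emph{PODC}, 2011.

\bibitem[Beynier et~al.(2018)]{beynier}
A.~Beynier, Y.~Chevaleyre, L.~Gourv\`es, J.~Lesca, N.~Maudet, and A.~Wilczynski. Local Envy-Freeness in House Allocation Problems. In \emph{AAMAS}, 2018.

\bibitem[Carlson et~al.(2026)]{cmm}
C.~Carlson, Y.~Makarychev, and R.~Mosenzon. Hardness of Approximation for Shortest Path with Vector Costs. In \emph{SODA}, 2026. arXiv:2510.21058.

\bibitem[Charikar et~al.(2017)]{cgs}
M.~Charikar, N.~Gupta, and R.~Schwartz. Local Guarantees in Graph Cuts and Clustering. In \emph{IPCO}, 2017.

\bibitem[Dhar et~al.(2025)]{dhar}
A.~Dhar, A.~Hota, P.~Dey, and S.~Kolay. Minimizing Envy and Maximizing Happiness in Graphical House Allocation. arXiv:2505.00296, 2025.

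\bibitem[Feige(2000)]{feige}
U.~Feige. Approximating the Bandwidth via Volume Respecting Embeddings. \emph{Journal of Computer and System Sciences}, 60(3), 2000.

\bibitem[Hosseini et~al.(2023)]{gha}
H.~Hosseini, J.~Payan, R.~Sengupta, R.~Vaish, and V.~Viswanathan. Graphical House Allocation. In \emph{AAMAS}, 2023. arXiv:2301.01323.

\bibitem[Hosseini et~al.(2024)]{tight}
H.~Hosseini, A.~McGregor, R.~Sengupta, R.~Vaish, and V.~Viswanathan. Tight Approximations for Graphical House Allocation. In \emph{AAMAS}, 2024. arXiv:2307.12482.

\bibitem[Inamdar et~al.(2026)]{inamdar}
T.~Inamdar, P.~Jain, and P.~Pandey. Minimum Envy Graphical House Allocation Beyond Identical Valuations. arXiv:2601.15864, 2026.

\bibitem[Ishikawa(2003)]{ishikawa}
H.~Ishikawa. Exact Optimization for Markov Random Fields with Convex Priors. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25(10), 2003.

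\bibitem[Kasperski and Zieli\'nski(2009)]{kz}
A.~Kasperski and P.~Zieli\'nski. On the Approximability of Minmax (Regret) Network Optimization Problems. \emph{Information Processing Letters}, 109(5), 2009.

\bibitem[Li et~al.(2024)]{li}
S.~Li, C.~Xu, and R.~Zhang. Polylogarithmic Approximations for Robust $s$-$t$ Path. In \emph{ICALP}, 2024.

\bibitem[Makarychev and Makarychev(2014)]{mm}
K.~Makarychev and Y.~Makarychev. Nonuniform Graph Partitioning with Unrelated Weights. arXiv:1401.0699, 2014.

\bibitem[Miller et~al.(2013)]{mpx}
G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel Graph Decompositions Using Random Shifts. In \emph{SPAA}, 2013.

\bibitem[Miller et~al.(2015)]{mpvx}
G.~L. Miller, R.~Peng, A.~Vladu, and S.~C. Xu. Improved Parallel Algorithms for Spanners and Hopsets. In \emph{SPAA}, 2015.

\bibitem[Naor and Schwartz(2005)]{naor}
J.~Naor and R.~Schwartz. Balanced Metric Labeling. In \emph{STOC}, 2005.

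\bibitem[Shapley and Scarf(1974)]{ss}
L.~Shapley and H.~Scarf. On Cores and Indivisibility. \emph{Journal of Mathematical Economics}, 1(1), 1974.

\bibitem[Sherali and Adams(1990)]{sa}
H.~D. Sherali and W.~P. Adams. A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. \emph{SIAM Journal on Discrete Mathematics}, 3(3), 1990.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
We first describe an abstract placement problem, and then realize it with agents and houses.

\paragraph{Tokens and sites.}
Let $T=4\alpha^2$. Create a \emph{token} for each vertex of $\Gamma$. For each edge $uv$, create a chain of tokens $y_{-T},\ldots,y_T$, where $y_{-T}=u$, $y_T=v$, and the others are new. Consecutive tokens in a chain are \emph{linked}.

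Every token has a \emph{type}. We also create \emph{sites}, each with a type and an integer \emph{position} in $[-T,T]$.
\begin{itemize}
\item The tokens $s$ and $t$ have private types. Each of these has one site, at position $T$ and $-T$ respectively.
\item The other vertex tokens have type $T$, and a token $y_j$ with $0<|j|<T$ has type $|j|$. Type $j\in[T]$ has $2m$ sites at each position in $\{-T,-j,j,T\}$.
\item The type of $y_0$ is the color of its edge. Each color has $m$ sites at each of $-T$ and $T$, and $q$ sites at $0$.
\end{itemize}
Every type has at least as many sites as tokens. A \emph{placement} maps every token to a site of its own type.

Given a cut of load at most $q$, put the side of $s$ at position $T$ and the other side at $-T$. Put the whole chain of an uncut edge at the position of its ends. For a cut edge, put $y_j$ at $j$ for all $j$, or at $-j$ for all $j$, as its ends require. There are enough sites to make this placement injective, and linked tokens differ in position by at most $1$.

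Conversely, consider a placement with at most $2c$ tokens per site, in which linked tokens differ in position by at most $2\alpha$. The vertex tokens at $T$ define an $s$--$t$ cut. The chain of a cut edge contains a token $y_j$ with position in $[-\alpha,\alpha]$, and the list of sites forces $|j|\le\alpha$. So the position of $y_0$ has absolute value at most $\alpha+2\alpha^2<T$, and must be $0$. Hence the cut has load at most $2cq$.

\paragraph{Agents and houses.}
Assign to the types $\omega$ nonempty sets $I_\omega\subseteq[L]$, none containing another. This is possible with $L=O(\log(m\alpha))$: write each type in binary and append the complementary string. Put
\[
P=5c,\qquad U=(2\alpha+1)LP^{2L},\qquad V=6\alpha U\cdot(\text{number of sites}).
\]
An integer $M$ will be chosen last.

A token of type $\omega$ becomes a \emph{hub} vertex together with, for each $i\in I_\omega$, a family of $P^{2(L-i)}$ stars of \emph{class} $i$. Each such star has $MP^i$ vertices, and its center is joined to the hub by a path with $U$ edges. The hubs of linked tokens are joined by a path with $3V$ edges.

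A site of type $\omega$ becomes, for each $i\in I_\omega$, a family of $P^{2(L-i)}$ \emph{buildings} of class $i$. Each such building consists of $MP^i$ houses with one common integer value. Within a site, these values are spaced $2\alpha+1$ apart, so they span at most $U$. The sites at position $j$ have their lowest values spaced $6\alpha U$ apart, starting at $2(j+T)V$. Thus their values lie in $[2(j+T)V,\ 2(j+T)V+V]$, and values from different sites differ by at least $5\alpha U$.

Let $F$ be the number of hubs and interior path vertices. Add $F$ \emph{filler} houses at each integer value in $[0,(4T+1)V]$. The number of filler houses does not depend on $M$, so we may set $M$ to be $2c$ times this number. There are now at least as many houses as agents. Add isolated agents until the two numbers agree. Since $P^L=(m\alpha)^{O(\log2c)}$, the instance has the claimed size.

\paragraph{Proof of (a).}
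Use the injective placement above. Put each star in its own building of the same class, within the site of its token. Give each hub a filler house with the lowest value of that site. The two ends of every path then differ in value by at most the length of the path. So filler houses can be given to its interior vertices with envy at most $1$ on each edge. The isolated agents take the remaining houses.

\paragraph{Proof of (b).}
Consider a $c$-allocation with maximum envy at most $\alpha$. The filler houses hold at most $M/2$ agents. The values on a star span at most $2\alpha$, so the star meets at most one building. Hence at least half of its vertices lie in one building, which we call its \emph{home}. The home of a class-$i$ star has class at least $i$, because $cMP^{i-1}<MP^i/2$.

Two star vertices of the same token are at distance at most $2U+2$ in the graph. Their values therefore differ by less than $5\alpha U$, so all the homes of a token lie in one site. Map the token to that site.

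Suppose that a token of type $\omega$ is mapped to a site of type $\omega'\ne\omega$, and choose $i\in I_\omega\setminus I_{\omega'}$. Its class-$i$ stars put at least $\frac12MP^{2L-i}$ agents into the site's buildings of class greater than $i$. But these buildings can hold at most
\[
cM\sum_{i'>i}P^{2L-i'}\le2cMP^{2L-i-1}=\tfrac25MP^{2L-i}
\]
agents, a contradiction. So we have a placement.

A token has as many star vertices as its site has houses, and at least half of them lie in that site. Hence a site receives at most $2c$ tokens. Finally, star vertices of linked tokens are at distance at most $3V+2U+2\le4V$. If the tokens are at positions $j$ and $j'$, then $(2|j-j'|-1)V\le4\alpha V$, so $|j-j'|\le2\alpha$. As shown above, this placement yields a cut of load at most $2cq$.
\end{proof}

\section{Proofs from Section~\ref{sec:round}}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
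Let the $\xi_i$ be independent and exponential with mean $4\ell\eta$. Fix $z$, and let $Z$ count the $\eta$-leaders of $z+\xi$.

For $1\le k<|I|$, condition on the set of indices of the $k$ largest coordinates of $z+\xi$, and on the values of all other coordinates. Let $y$ be the largest of those other values. The top $k$ coordinates are then independent, and coordinate $i$ is distributed as $\max\{y,z_i\}$ plus an exponential variable of mean $4\ell\eta$. The event $Z>k$ requires all of them to be at most $y+\eta$. Hence $\Pr[Z>k]\le(4\ell)^{-k}$, which also holds trivially for $k\ge|I|$. It follows that $\E Z\le(1-1/(4\ell))^{-1}$.

Resample until every shift is at most $8\ell^2\eta$ and every given vector has at most $\ell$ leaders. A sample is rejected with probability at most $N\exp(-2\ell)+N^2(4\ell)^{-\ell}\le1/N$. So the accepted sample satisfies
\[
\E Z\le\bigl(1-1/(4\ell)\bigr)^{-1}(1-1/N)^{-1}\le1+1/\ell.\qedhere
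\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Fix $e=(u,v)$, write $d=d_\emptyset(e)$, and condition on the width $r$ of the root. Let $r_0=r$, and let $r_j=\rho$ for $j\ge1$. Define
\[
\sigma_0=d,\qquad\sigma_{j+1}=\sigma_j/r_j,\qquad x_j=\sigma_j/r_j=d/(r\rho^j).
\]
By Lemma~\ref{lem:witness}(a), every gate $g$ at depth $j$ has $d_g(e)\le\sigma_j$.

Let $P_j$ be the supremum, over all possible gates at depth $j$, of the probability that the output of the gate cuts $e$. For $j<D$, apply Lemma~\ref{lem:witness} with $\sigma=\sigma_{j+1}$. Since the children use fresh randomness, parts (b) and (c) give
\begin{align}
P_j&\le\kappa\,(r_{j+1}+\sigma_{j+1}),\label{eq:stop}\\
P_j&\le\kappa\,(r_{j+1}+\sigma_{j+1})\,P_{j+1}\qquad\text{if }x_{j+1}\le1.\label{eq:step}
\end{align}
By Lemma~\ref{lem:valid}, the root cuts $e$ only if its threshold lies between $\mu_\emptyset(v)-r$ and $\mu_\emptyset(u)$. This interval has length at most $r+d$. Therefore
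\begin{equation}\label{eq:root}
\Pr[S\text{ cuts }e]\le\frac{r_0+\sigma_0}{1-r}\,P_0.
\end{equation}

\textbf{Case 1: $e$ is negligible.} Then $x_j\le1$ for all $j\le D$. By \eqref{eq:step} and \eqref{eq:root}, the arc is cut with probability at most
\[
\frac{2r}{1-r}\,(2\kappa\rho)^D\le(4\rho)^D\le N^{-4}.
\]
A union bound over the at most $N^2$ arcs proves the first claim.

\textbf{Case 2: $e$ is not negligible.} Let $J\le D$ be the least index with $x_J>1$. Use \eqref{eq:step} for $j<J-1$ and \eqref{eq:stop} for $j=J-1$. If $J=0$, use $P_0\le1$ instead. Since $\sigma_J\prod_{j<J}r_j=d$, we obtain
\[
\Pr[S\text{ cuts }e]\le\frac{\kappa^D}{1-r}\prod_{j=0}^J(r_j+\sigma_j)=\frac{\kappa^D}{1-r}\;d\prod_{j=0}^J\bigl(1+\min\{x_j,1/x_j\}\bigr).
\]
Here $\kappa^D/(1-r)=1+O(1/\beta)$, because $D/\ell=O(1/\beta)$ and $r\le2^{-\beta/2}$. Let $Q=\sum_{j\ge0}\min\{x_j,1/x_j\}$. Comparison with two geometric series gives $Q\le4$, so the last product is $1+O(Q)$.

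It remains to average over $r=2^{-\beta_0}$. We have $x_j=d\,2^{\beta_0+\beta j}$, and the exponents $\beta_0+\beta j$ are distinct over all pairs $(\beta_0,j)$. So the sum of $Q$ over all choices of $\beta_0$ is also at most $4$. There are at least $\beta/2$ choices, whence $\E Q\le8/\beta$. This proves the second claim.
\end{proof}

\end{document}
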